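# The cost of a random threshold for inference on extremal persistence under single-threshold mixing

Claude

*Autonomous unpublished manuscript*

**Summary** Cai, Lin, Schaumburg and Wang (2026) verify the local dependence condition $D^{(d)}(u_n)$ by comparing runs statistics, computed from the $k$ largest of $n$ observations, with $1/\sqrt{k}$. Their mixing assumption restricts one threshold at a time. We determine how precise a verification can be under an assumption of this kind. We consider stationary sequences with an unknown continuous marginal distribution and ties of bounded multiplicity. Their exceedance indicators are $m$-dependent at each threshold and obey a second-order bound with index $\rho\in(0,1]$ and a sufficiently large constant. For $2\le d\le m$, the minimax rate for detecting a violation of $D^{(d)}(u_n)$ is $n^{-\rho/(2\rho+1)}$. The faster rate $n^{-\rho/(\rho+1)}$ is attainable if the marginal distribution is known, if observations more than $m$ steps apart are pairwise independent, or if $d=1$. We also construct a sequence that satisfies the stated hypotheses of Cai et al. but for which their normal limit and their selection consistency fail along a subsequence. Under those hypotheses and bounded ties, any vanishing cutoff of larger order than $1/\sqrt{k}$ restores selection consistency.

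**Keywords:** *Extremal index, local dependence, minimax testing, random threshold, runs estimator.*

## 1. INTRODUCTION

To count heatwaves in a temperature record, one must decide how many cooler days end a spell. The condition $D^{(d)}(u_n)$ of Chernick et al. (1991) says that $d-1$ such days suffice at extreme levels. Cai, Lin, Schaumburg and Wang (2026), henceforth CLSW, check it by counting longer gaps between the $k$ largest observations. They accept the condition when the relative frequencies of these gaps fall below $1/\sqrt k$, and they use the same rule to select $d$ and estimate the extremal index. They stress that their threshold is an order statistic, so the marginal distribution $F$ need not be known.

The cutoff $1/\sqrt k$ looks wasteful. When the condition holds, long gaps are rare, and their count has a variance far below $k$. One therefore expects violations of size close to $1/k$ to be detectable. At a deterministic threshold they are.

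We show that this improvement is impossible at a random threshold when mixing is assumed one threshold at a time, as it is in CLSW. Suppose that the exceedance indicators are $m$-dependent at each threshold, that ties are bounded, and that a second-order bound of index $\rho\le1$ holds with a sufficiently large constant. For $2\le d\le m$, no test based on the whole sample can uniformly detect violations of smaller order than $n^{-\rho/(2\rho+1)}$. This is the value of $1/\sqrt k$ at the upper end of the range of $k$ in CLSW, and their statistic attains it. Knowing $F$ improves the rate to $n^{-\rho/(\rho+1)}$. For $\rho=1$, the two rates are $n^{-1/3}$ and $n^{-1/2}$.

The proof constructs two stationary sequences whose samples have identical ranks with high probability, although only one of them satisfies $D^{(d)}(u_n)$. The same construction gives a counterexample to Theorems 2.1 and 2.2, Corollary 2.1 and Proposition 2.1 of CLSW as stated. It exploits dependence between different thresholds, and says nothing against those conclusions when mixing is imposed jointly over thresholds.

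Two bodies of work are relevant. The first concerns inference on clusters. Süveges (2007), Ferreira and Ferreira (2018) and Holešovský and Fusek (2025) give diagnostics and tests for $D^{(d)}(u_n)$. The rule of CLSW and its mixing coefficient first appear in Cai (2019). Hsing (1993) treats the runs estimator under $m$-dependence, and Weissman and Novak (1998) treat it at deterministic thresholds. Drees (2011), Drees and Knežević (2020) and Drees and Neblung (2021) prove that random and deterministic thresholds give the same limit laws for several estimators, under mixing conditions that cover a range of thresholds jointly. We know of no earlier lower bound that separates the two kinds of threshold in this setting. The rate $n^{-\rho/(2\rho+1)}$ is familiar from the estimation of tail dependence (Drees and Huang, 1998). Here it has a different cause, since it disappears when $F$ is known.

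The second concerns processes with prescribed one-dimensional laws. Our idea of mixing a time-changed process with a compensating one is adapted from Hobson (2013), who uses it to imitate the marginals of a diffusion. In our version, the threshold plays the part of time. Dependent stationary sequences whose indicators are i.i.d. at every threshold are already known; the TASEP speed process of Amir et al. (2011) is an example. We pass from rank tests to arbitrary tests by a Ramsey argument in the manner of Moran et al. (1985).

Section 2 states the results, Section 3 describes the construction, and Section 4 discusses their scope. All remaining proofs are in Appendix A.

## 2. THE FRAMEWORK AND MAIN RESULTS

Throughout, $\{X_t\}$ is strictly stationary with continuous marginal distribution $F$. Put $U_t=F(X_t)$ and $U^{\max}_{i,j}=\max_{i\le t\le j}U_t$, where an empty maximum is $-\infty$. Define

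$$
p_s(x)=\mathbb P\big(U_1>1-x\ge U^{\max}_{2,s}\big),\qquad \Delta(s)=\lim_{x\downarrow0}\frac{p_s(x)}{x}.
$$

For $u_n=1-u/n$ with $u>0$, Condition $D^{(d)}(u_n)$ requires

$$
n\,\mathbb P\big(U_1>u_n\ge U^{\max}_{2,d},\ U^{\max}_{d+1,r_n}>u_n\big)\to0,
$$

where $r_n\to\infty$ is a block length compatible with Leadbetter's mixing condition $D(u_n)$. If both conditions hold for all $u>0$ and $\Delta(d)$ exists, the extremal index is $\theta=\Delta(d)$ (Chernick et al., 1991, Corollary 1.3). Let $d_L$ be the smallest $d$ with $\Delta(d)=\theta$.

### 2.1. Runs statistics at deterministic and random thresholds

For $\mathcal T\subset\{1,\dots,n\}$, let

$$
C_s(\mathcal T)=\#\{t\in\mathcal T:\ t\le n-s+1,\ \ t+1,\dots,t+s-1\notin\mathcal T\}.
$$

The two kinds of exceedance set are

$$
\mathcal T(x)=\{t:U_t>1-x\},\qquad \hat{\mathcal T}_k=\{t:X_t>X_{n-k,n}\},
$$

where $X_{n-k,n}$ is the $(k+1)$th largest observation. Write $N(x)=|\mathcal T(x)|$. The statistics of CLSW are

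$$
\hat\Delta_n(s)=C_s(\hat{\mathcal T}_k)/k,\qquad \hat\delta_n(s)=\hat\Delta_n(s)-\hat\Delta_n(s+1).
$$

Adding a point to $\mathcal T$ creates at most one counted point, namely itself. It destroys at most one, namely its nearest predecessor. Hence

$$
|C_s(\mathcal T')-C_s(\mathcal T)|\le|\mathcal T'|-|\mathcal T|\qquad\text{for }\mathcal T\subset\mathcal T'. \tag{2.1}
$$

The sets $\hat{\mathcal T}_k$ and $\mathcal T(x)$ are always nested. If no value occurs more than $m+1$ times, then $k-m\le|\hat{\mathcal T}_k|\le k$, and so

$$
\big|k\hat\Delta_n(s)-C_s(\mathcal T(k/n))\big|\le|N(k/n)-k|+m. \tag{2.2}
$$

The right-hand side is typically of order $\sqrt k$. We shall see that a loss of this order can really occur.

### 2.2. The detection boundary for Condition $D^{(d)}(u_n)$

Fix $m\ge1$, $\rho\in(0,1]$ and $L>0$. Let $\mathcal P=\mathcal P(m,\rho,L)$ consist of the stationary laws with continuous marginal distribution that satisfy the following assumption.

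**Assumption 2.1.**

*C1 For each $x\in(0,1)$, the sequence $\{\mathbb 1\{U_t>1-x\}\}$ is $m$-dependent.*

*C2 For $s\le m+1$ and $x\in(0,1)$, $|p_s(x)/x-\Delta(s)|\le Lx^\rho$.*

*C3 Almost surely, no value is taken by more than $m+1$ of the $X_t$.*

Condition C1 makes the mixing coefficients of CLSW vanish beyond lag $m$. Condition C2 is a uniform version of their Assumption A4, and C3 permits the ties of their moving maxima model.

By C1, Conditions $D(u_n)$ and $D^{(m+1)}(u_n)$ hold with any $r_n\to\infty$ such that $r_n=o(n)$. Thus $\theta=\Delta(m+1)$. For $d\le m$, Condition $D^{(d)}(u_n)$ holds if and only if

$$
\gamma(d):=\Delta(d)-\theta
$$

is zero. For $\mathcal Q\subset\mathcal P$ and $a>0$, define the testing risk

$$
\mathcal R_n(\mathcal Q,a)=\inf_\varphi\Big\{\sup_{\mathcal Q:\ \gamma(d)=0}\mathbb E\varphi+\sup_{\mathcal Q:\ \gamma(d)\ge a}\mathbb E(1-\varphi)\Big\}.
$$

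The infimum is over all measurable $\varphi(X_1,\dots,X_n)\in[0,1]$. A test that ignores the data has risk one.

**Theorem 2.1.** *Let $2\le d\le m$ and $L\ge L_0$, where $L_0$ depends only on $m$. Let $a_n>0$ tend to zero.*

*(a) If $a_nn^{\rho/(2\rho+1)}\to0$, then $\mathcal R_n(\mathcal P,a_n)\to1$. This remains true for the subclass of $\mathcal P$ in which $\{X_t\}$ itself is $m'$-dependent for some unrestricted finite $m'$.*

*(b) If $a_nn^{\rho/(2\rho+1)}\to\infty$, then $\mathcal R_n(\mathcal P,a_n)\to0$. It suffices to take $k=\lfloor n^{2\rho/(2\rho+1)}\rfloor$ and reject when $\hat\Delta_n(d)-\hat\Delta_n(m+1)>a_n/2$.*

The sequences used in (a) have $m'$ of order $n$. At each single threshold, however, their exceedance indicators have exactly the law of those of an $m$-dependent sequence. The next result identifies what makes the problem hard.

**Theorem 2.2.** *Let $1\le d\le m$, $a_n\to0$ and $a_nn^{\rho/(\rho+1)}\to\infty$. Then $\mathcal R_n(\mathcal Q,a_n)\to0$ in each of the following cases.*

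*(i) $\mathcal Q$ consists of the members of $\mathcal P$ with a given marginal distribution $F$.*

*(ii) $\mathcal Q$ consists of the members of $\mathcal P$ for which $X_s$ and $X_t$ are independent whenever $|s-t|>m$.*

*(iii) $\mathcal Q=\mathcal P$ and $d=1$.*

*In cases (ii) and (iii), the test uses only ranks.*

By (i), ignorance of $F$ costs a power of $n$. The extra assumption in (ii) can be expressed with two thresholds at a time, so the cost is specific to single-threshold mixing. By (iii), detecting the presence of clusters is easier than determining their run length.

### 2.3. Asymptotic normality and the selection of $d_L$

We now consider one fixed law, with $k=k(n)\to\infty$ and $k/n\to0$. The mixing coefficient in CLSW, Eq. (2.9), is

$$
\phi_n(l)=\max_{s\ge1}\ \sup_{A\in\mathcal H_1^s,\ B\in\mathcal H_{s+l}^n,\ \mathbb P(A)>0}|\mathbb P(B\mid A)-\mathbb P(B)|,
$$

where $\mathcal H_i^j$ is generated by $\mathbb 1\{U_t\ge1-k/n\}$, $i\le t\le j$. Write $E_t^s(x)=\{U_t>1-kx/n\ge U^{\max}_{t+1,t+s-1}\}$. The next assumption collects their hypotheses, imposed for every run length.

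**Assumption 2.2.**

*H1 There are $l_n,r_n\to\infty$ such that $l_n/r_n$, $r_nk/n$, $n\phi_n(l_n)/r_n$ and $\sum_{t=r_n}^n(1-t/n)\phi_n(t)$ all tend to zero.*

*H2 For $s,s'\ge1$ and $x,y\in[1/2,3/2]$, the limit*

$$
\Gamma_{s,s'}(x,y)=\lim_{n\to\infty}\frac nk\sum_{t=s+1}^{r_n}\mathbb P\big(E_1^s(x)\cap E_t^{s'}(y)\big)
$$

*exists and is finite. Moreover, $d_L$ is finite and $\Gamma_{d,1}\equiv0$ for $d\ge d_L$.*

*H3 For each $s$, $p_s(x)/x=\Delta(s)+O(x^\rho)$. Moreover, $k=o(n^{2\rho/(2\rho+1)})$.*

Given a search bound $d_U\ge d_L$ and a cutoff $c_n>0$, put

$$
\hat d(c_n)=\min\Big\{d\ge1:\max_{d\le s\le d_U}\hat\delta_n(s)<c_n\Big\}\le d_U+1.
$$

CLSW state that $\hat d(1/\sqrt k)$ is consistent for $d_L$. For $d\ge d_L$, they also state that $\sqrt k\,\hat\delta_n(d)\to0$ in probability and that $\sqrt k(\hat\Delta_n(d)-\theta)$ has the limit law $\mathcal N(0,\sigma^2)$, where

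$$
\sigma^2=\theta\{1-2\Gamma_{1,d}(1,1)\}+\theta^2\{2\Gamma_{1,1}(1,1)-1\}. \tag{2.3}
$$

**Theorem 2.3.** *Let $k\to\infty$ with $k=o(n^{2/3})$. Fix $d_U\ge2$, $M>0$, $\varepsilon\in(0,1)$ and an infinite set of sample sizes. For some $m$ and $L$, there is a law in $\mathcal P(m,1,L)$ that satisfies Assumption 2.2 with $\rho=1$, $d_L=2$ and $\sigma^2>0$, and for which*

$$
\mathbb P\Big(\sqrt k\,\hat\delta_n(2)>M,\ \ \min_{s\le d_U+1}\sqrt k\big(\hat\Delta_n(s)-\theta\big)>M\sigma\Big)\ge1-\varepsilon
$$

*for infinitely many $n$ in the given set.*

Take $M$ large. Along these sample sizes, the selector then exceeds $d_L$ with probability at least $1-\varepsilon$. The usual normal interval covers $\theta$ with probability at most $\varepsilon$, even if $d_L$ and $\sigma$ are known. The gap in the argument of CLSW is in the proof of their Proposition 5.1, which applies the bound on $\phi_n$ to events involving several thresholds.

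The rate of estimation survives, and the selector is easily repaired.

**Proposition 2.1.** *Suppose that Assumption 2.2 holds, that C3 holds for some $m$, and that $d_L\le d_U$. Then $\hat\Delta_n(s)-\Delta(s)=O_{\mathbb P}(k^{-1/2})$ for each $s$, and*

$$
\mathbb P\big(\hat d(c_n)=d_L\big)\to1\qquad\text{whenever } c_n\to0\text{ and }\sqrt k\,c_n\to\infty.
$$

*Conversely, let $k=o(n^{2/3})$ and $d_U\ge2$. If $\sqrt k\,c_n\not\to\infty$, then $\hat d(c_n)$ is inconsistent for some law that satisfies these assumptions with $\rho=1$.*

## 3. THE CONSTRUCTION

### 3.1. Clusters that appear in two stages

Give each site $i\in\mathbb Z$ two levels $0<A_i\le B_i<1$ and two sets $\mathcal A_i\subset\mathcal B_i\subset\{0,\dots,m\}$, with $0\in\mathcal A_i$. Define

$$
X_t=-\min\big(\{A_i:t-i\in\mathcal A_i\}\cup\{B_i:t-i\in\mathcal B_i\}\big). \tag{3.1}
$$

The *state* of site $i$ at level $v$ is

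$$
S_i(v)=\mathbb 1\{A_i\le v\}+\mathbb 1\{B_i\le v\}.
$$

The set $\{t:X_t\ge-v\}$ is the union of the sets $i+\mathcal A_i$ over sites in state 1 and the sets $i+\mathcal B_i$ over sites in state 2.

We take $\mathcal B_i$ to be an interval and $\mathcal A_i$ to have holes. The local dependence condition is then governed by the frequency of state 1 at a fixed level. We shall change this frequency without changing the ranks.

### 3.2. Two arrays in the same order

For $h>0$ and $0<\eta<1$, define two increasing bijections of $(0,1)$:

$$
b_0(v)=v-\eta v^2(1-v),\qquad b_1(v)=\frac{v}{v+e^h(1-v)}.
$$

Call a random vector $(A_i,B_i)_{i\le K}\in(0,1)^{2K}$ a *$b_j$-array* if it has two properties.

- Almost surely, its $2K$ entries are distinct and $A_i<B_i$ for each $i$.
- For each $v$, the states $S_1(v),\dots,S_K(v)$ are i.i.d., taking the values $0,1,2$ with probabilities $1-v$, $v-b_j(v)$, $b_j(v)$.

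Nothing is required of the joint law at two different levels.

Let $W_1,\dots,W_K$ be i.i.d. with the logistic distribution function $\Psi(u)=1/(1+e^{-u})$. Let $\Theta$ be independent of them and uniform on $[0,h)$. Two indices belong to the same *batch* if their $W_i$ lie in the same cell of the grid $\Theta+h\mathbb Z$. The *batch order* lists the $2K$ symbols $A_i,B_i$ batch by batch, from left to right. Within a batch, it lists first all the $A_i$ and then all the $B_i$, each by increasing index.

**Lemma 3.1.** *For each $\varepsilon\in(0,1)$ there is $\beta=\beta(\varepsilon)>0$ with the following property. Suppose that $h\sqrt K\le\beta$ and that $\eta$ is sufficiently small, depending on $\varepsilon$, $h$ and $K$. Then a $b_0$-array, a $b_1$-array and $(W,\Theta)$ can be defined on one probability space so that, with probability at least $1-\varepsilon$, both arrays are increasing in the batch order.*

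The batch order alternately creates holes and fills them. As $v$ increases, the $b_0$-array pauses just after the holes have been filled, while the $b_1$-array pauses just after they have been created. Ranks do not record where the pauses occur. The pauses distort the state counts by an amount of order $hK$, which is small compared with $\sqrt K$. The proof corrects this distortion exactly, at all levels at once, on an event of small probability.

### 3.3. A stationary version

Fix $\varepsilon$, a sample size $n\ge m$, a *band* $(v_0,v_0+w]\subset(0,1)$, and $h$ such that

$$
h\sqrt{nw}\le\beta_1:=\varepsilon\beta(\varepsilon)/2. \tag{3.2}
$$

Let $\{V_i\}$ be i.i.d. uniform on $(0,1)$. Call site $i$ *active* if $V_i$ lies in the band. For the other sites, put $A_i=B_i=V_i$.

Cut each bond $\{i,i+1\}$ independently with probability $\varepsilon/(2n)$. Call a resulting segment *regular* if it has at most $4n/\varepsilon^2$ sites, of which at most $4nw/\varepsilon^2$ are active. Independently over segments, assign pairs to the active sites as follows.

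- In a regular segment, use the arrays of Lemma 3.1. The lemma applies by (3.2), and one small $\eta$ serves the finitely many possible values of $K$.
- In any other segment, give each active site a pair $(y,b_j^{-1}(y))$, with an independent uniform $y$.

Finally, map these values into the band by $y\mapsto v_0+wy$. This gives two models, indexed by $j=0,1$, with the following properties.

**P1** *For each $v$, the states $\{S_i(v)\}$ are i.i.d. with probabilities $1-v$, $e(v)$, $v-e(v)$. Here $e(v_0+wy)=w\{y-b_j(y)\}$ for $y\in(0,1)$, and $e=0$ elsewhere.*

Indeed, given the cuts and the active set, the states are independent, and the law of each depends only on whether its site is active.

**P2** *The pairs $(A_i,B_i)$ form a stationary, finitely dependent sequence. Almost surely, different sites carry different values.*

To see finite dependence, attach the randomness used by a regular segment to its leftmost site. Values within one array are distinct by definition. Values from different arrays are conditionally independent and have no atoms.

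**P3** *With probability at least $1-4\varepsilon$, the active sites of $\mathcal W=\{1-m,\dots,n\}$ are in the batch order of $(W,\Theta)$ in both models. Here the $W_i$ are i.i.d. logistic, $\Theta$ is uniform on $[0,h)$, and $W$, $\Theta$ and $\{V_i\}$ are independent.*

The window $\mathcal W$ contains a cut with probability at most $\varepsilon$. The segment containing site 1 has expected length at most $4n/\varepsilon$, and at most $4nw/\varepsilon$ active sites on average. By Markov's inequality, it is regular with probability at least $1-2\varepsilon$. When $\mathcal W$ lies in one regular segment, use the variables $(W,\Theta)$ supplied by Lemma 3.1. Draw any variables not so defined independently.

The construction can also be carried out independently in countably many disjoint bands, each with its own $n$, $h$ and $\eta$. Properties P1–P3 then remain valid, except for finite dependence.

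Suppose that the sets $(\mathcal A_i,\mathcal B_i)$ are i.i.d. and independent of the levels. By P1 and P2, the sequence (3.1) is stationary and satisfies C1 and C3. Its tail probability

$$
x(v)=\mathbb P(X_1\ge-v)
$$

is continuous, strictly increasing and at least $v$. This is because $1-x(v)$ is a product of positive, continuous, non-increasing factors bounded by one, one of which is $1-v$.

## 4. CONCLUSION

Over the class of Assumption 2.1 with $L\ge L_0$ and $2\le d\le m$, the statistic of CLSW detects violations of $D^{(d)}(u_n)$ at the best possible rate. A known marginal distribution, or pairwise independence at long lags, permits a polynomially faster rate. Under the stated hypotheses of CLSW and bounded ties, the estimator is $\sqrt k$-consistent but need not have the stated normal limit. Their cutoff falls just short of guaranteeing consistent selection.

Our examples are designed to be unfavourable, and we make no claim that temperature series behave like them. The law in Theorem 2.3 depends on the sequence $k(n)$, and its failure is proved along a subsequence. We do not claim that the faster rate in Theorem 2.2 is optimal.

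## REFERENCES

Amir, G., O. Angel, and B. Valkó (2011). The TASEP speed process. *Annals of Probability 39*, 1205–1242.

Cai, J.-J. (2019). A nonparametric estimator of the extremal index. arXiv:1911.06674.

Cai, J.-J., Y. Lin, J. Schaumburg, and C. Wang (2026). Estimation and inference for the persistence of extremely high temperatures. Tinbergen Institute Discussion Paper TI 2026-002/III.

Chernick, M., T. Hsing, and W. McCormick (1991). Calculating the extremal index for a class of stationary sequences. *Advances in Applied Probability 23*, 835–850.

Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.

Drees, H. and X. Huang (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis 64*, 25–46.

Drees, H. and M. Knežević (2020). Peak-over-threshold estimators for spectral tail processes: random vs deterministic thresholds. *Extremes 23*, 465–491.

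Drees, H. and S. Neblung (2021). Asymptotics for sliding blocks estimators of rare events. *Bernoulli 27*, 1239–1269.

Ferreira, H. and M. Ferreira (2018). Estimating the extremal index through local dependence. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 54*, 587–605.

Hobson, D. (2013). Fake exponential Brownian motion. *Statistics and Probability Letters 83*, 2386–2390.

Holešovský, J. and M. Fusek (2025). Statistical inference on the local dependence condition of extreme values in a stationary sequence. *Extremes 28*, 557–578.

Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence. *Annals of Statistics 21*, 2043–2071.

Moran, S., M. Snir, and U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM 32*, 938–949.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics 36*, 423–439.

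Süveges, M. (2007). Likelihood estimation of the extremal index. *Extremes 10*, 41–55.

Weissman, I. and S. Novak (1998). On blocks and runs estimators of the extremal index. *Journal of Statistical Planning and Inference 66*, 281–288.

## APPENDIX A: MAIN PROOFS

We begin with Lemma 3.1 and a reduction to ranks, and then prove the results of Section 2.

**Proof of Lemma 3.1.** Choose $\beta\in(0,1/2)$ such that $e^{-8\sqrt\beta}(1-2\beta)\ge1-\varepsilon$, and put $\lambda=e^{2\sqrt\beta}$. We work on the scale $u=\Psi^{-1}(v)$ and apply $\Psi$ at the end. Order $\Omega=\{0,1,2\}^K$ coordinatewise. An *up-set* is a nonempty proper subset of $\Omega$ that is closed upwards.

Fix $j\in\{0,1\}$. Let $\nu_u$ be the product law on $\Omega$ required of a $b_j$-array at level $\Psi(u)$. Let $\mu_u$ be the law of

$$
\omega_u(W)=\big(\mathbb 1\{W_i\le u\}+\mathbb 1\{W_i+jh\le u\}\big)_{i\le K}.
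$$

For $j=1$ we have $\mu_u=\nu_u$, because $b_1(\Psi(u))=\Psi(u-h)$. For $j=0$, $\mu_u$ is obtained from $\nu_u$ by setting $\eta=0$.

*Step 1: small shifts.* The density $f=\Psi'$ satisfies $(\log f)'=1-2\Psi$ and $(\log f)''\ge-1/2$. Let

$$
\mathcal S=\Big\{y\in\mathbb R^K:\Big|\sum_i\{1-2\Psi(y_i)\}\Big|\le\sqrt{K/\beta}\Big\}.
$$

Chebyshev's inequality gives $\mathbb P(W\notin\mathcal S)\le\beta/3$. For $y\in\mathcal S$ and $0\le s\le h$, Taylor's formula gives

$$
\sum_i\log\frac{f(y_i)}{f(y_i+s)}\le h\sqrt{K/\beta}+Kh^2/4\le2\sqrt\beta.
$$

Write $W+s$ for the vector with $s$ added to each coordinate. It follows that, for every Borel set $E$,

$$
\mathbb P(W\in\mathcal S,\ W+s\in E)\le\lambda\,\mathbb P(W\in E),\qquad0\le s\le h. \tag{A.1}
$$

*Step 2: the rounded arrays.* Choose $u_0$ with $\mathbb P(\max_i|W_i|>u_0)\le\beta$. Let $\zeta\in(0,h/2)$ be a number to be fixed in Step 4. Let $\mathcal G$ be the event that $W\in\mathcal S$, that $\max_i|W_i|\le u_0$, and that each $W_i$ is at distance more than $\zeta$ from the grid. For small $\zeta$,

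$$
\mathbb P(\mathcal G)\ge1-4\beta/3-2K\zeta/h\ge1-2\beta.
$$

Write $\bar y$ for the smallest grid point not below $y$, and put $\tau=\zeta/(2K)$. Define

$$
\begin{aligned}
j=0:&\qquad \tilde A_i=\bar W_i+i\tau, &&\tilde B_i=\bar W_i+(K+i)\tau,\\
j=1:&\qquad \tilde A_i=\bar W_i+(K+i)\tau, &&\tilde B_i=\bar W_i+h+i\tau.
\end{aligned}
$$

Both vectors are strictly increasing in the batch order. Each entry is a grid point plus an offset in $(0,\zeta]$. For every grid point $z$, the corresponding state vector $\tilde\omega_u$ satisfies

$$
\tilde\omega_u=\omega_z(W),\qquad z+\zeta\le u\le z+h. \tag{A.2}
$$

Put $\tilde\mu_u(\omega)=\mathbb P(\mathcal G,\tilde\omega_u=\omega)$ and $I_0=[-u_0,u_0+3h]$. The measure $\tilde\mu_u$ is constant in $u$ on each side of $I_0$.

*Step 3: bounds on masses and increments.* Fix $u$, and let $s$ be its distance from the grid point immediately below it. Then $s$ is uniform on $[0,h)$ and independent of $W$. Unless $s<\zeta$, (A.2) gives $\tilde\omega_u=\omega_u(W+s)$. For $u\notin I_0$, this identity holds on $\mathcal G$ for every $s$. By (A.1),

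$$
\tilde\mu_u(\omega)\le\lambda\mu_u(\omega)+(\zeta/h)\mathbb 1\{u\in I_0\}. \tag{A.3}
$$

Next fix an up-set $\mathcal U$. Let $T=T(W)$ and $\tilde T$ be the levels at which $\omega_u(W)$ and $\tilde\omega_u$ enter $\mathcal U$. We have $T(W+s)=T(W)+s$. By (A.2), $\tilde T-\bar T$ lies in $(0,\zeta]$. It is the offset of the symbol that causes entry, and so it is determined by the batch order.

Condition on $W$. The variable $s=\bar T-T$ is uniform on $[0,h)$ and determines the grid. Consider the values of $s$ for which all $W_i$ are more than $\zeta$ from the grid. They form finitely many intervals, separated by gaps of length at least $2\zeta$. These intervals lie in $(\zeta,h-\zeta)$, because $T$ equals some $W_i$ modulo $h$.

On each interval, the batch order is constant. The map $s\mapsto\tilde T-T$ therefore translates the intervals onto disjoint subsets of $[0,h]$. For any interval $I$, we obtain

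$$
\mathbb P(\mathcal G,\tilde T\in I\mid W)\le\mathbb 1\{W\in\mathcal S\}\,\frac1h\int_0^h\mathbb 1\{T(W+s)\in I\}\,ds.
$$

Take expectations and apply (A.1) with $I=(u,u']$. This yields

$$
0\le\tilde\mu_{u'}(\mathcal U)-\tilde\mu_u(\mathcal U)\le\lambda\{\mu_{u'}(\mathcal U)-\mu_u(\mathcal U)\},\qquad u<u'. \tag{A.4}
$$

Every singleton is a difference of two upward closed sets, so $u\mapsto\tilde\mu_u$ is locally Lipschitz.

*Step 4: comparison with the required laws.* A dot denotes differentiation in $u$. For all sufficiently small $\eta$, we claim that $\mu_u\le\lambda\nu_u$ for every $u$, and that $\dot\mu_u(\mathcal U)\le\lambda\dot\nu_u(\mathcal U)$ on $I_0$ for every up-set $\mathcal U$.

Only $j=0$ needs proof. The first bound follows from $b_0(v)\ge(1-\eta)v$ once $(1-\eta)^{-K}\le\lambda$. For the second, $\mu_u(\mathcal U)$ is the probability of a nontrivial increasing event for $K$ independent Bernoulli variables with parameter $\Psi(u)$. Its derivative is $f(u)$ times the expected number of pivotal coordinates, and is thus continuous and strictly positive. Moreover, $\dot\nu_u\to\dot\mu_u$ uniformly on $I_0$ as $\eta\to0$. This proves the claim.

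Fix such an $\eta$. For both values of $j$, all masses $\nu_u(\omega)$ are bounded away from zero on $I_0$. Choose $\zeta$ so small that, in addition to the requirement in Step 2, $\zeta/h\le(\lambda^3-\lambda^2)\nu_u(\omega)$ there. Then (A.3) and (A.4) give

$$
\tilde\mu_u\le\lambda^3\nu_u\ \text{ for all }u,\qquad \frac{d}{du}\tilde\mu_u(\mathcal U)\le\lambda^2\dot\nu_u(\mathcal U)\ \text{ for almost all }u. \tag{A.5}
$$

Outside $I_0$, the second bound holds because its left side is zero and $\nu_u$ is stochastically increasing.

*Step 5: the correction.* Put

$$
\alpha=\lambda^{-4}\mathbb P(\mathcal G)\ge1-\varepsilon,\qquad \pi_u=\frac{\nu_u-\lambda^{-4}\tilde\mu_u}{1-\alpha}.
$$

By (A.5), $\pi_u$ is a strictly positive probability vector. It is locally Lipschitz in $u$, and $\dot\pi_u(\mathcal U)\ge0$ almost everywhere for each up-set. Since $\pi_u\le\nu_u/(1-\alpha)$, it concentrates on $(0,\dots,0)$ as $u\to-\infty$ and on $(2,\dots,2)$ as $u\to\infty$.

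We use the finite case of Strassen's (1965) theorem. If two measures on a finite partially ordered set have equal total mass, and the second gives every up-set at least as much mass as the first, then they have a coupling supported on $\{(\omega,\omega'):\omega\le\omega'\}$.

Apply this to the negative and positive parts of $\dot\pi_u$. Route each coupled pair along a path of *unit steps*, each of which raises one coordinate by one. We obtain a nonnegative flow $J_u(\omega,\omega')$ on unit steps whose net inflow at each $\omega$ is $\dot\pi_u(\omega)$. Among all such flows, take the one of least Euclidean norm. It is measurable in $u$ and bounded by a constant times $\|\dot\pi_u\|$.

The jump rates $J_u(\omega,\omega')/\pi_u(\omega)$ are locally bounded, and $\pi_u$ solves their forward equation. By uniqueness for this linear equation, the Markov chain started with law $\pi_{u'}$ at any level $u'$ has law $\pi_u$ at all later levels. These chains are consistent and define a chain indexed by $u\in\mathbb R$. It moves from $(0,\dots,0)$ to $(2,\dots,2)$ by $2K$ jumps at distinct finite levels. Its jump levels define a vector $(A_i',B_i')_{i\le K}$, which we take to be independent of $(W,\Theta)$.

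Finally, toss an independent coin with success probability $\lambda^{-4}$, the same coin for both values of $j$. Use $(\tilde A,\tilde B)$ if $\mathcal G$ occurs and the toss succeeds. Otherwise use $(A',B')$. The state vector at level $u$ has law

$$
\lambda^{-4}\tilde\mu_u+(1-\alpha)\pi_u=\nu_u.
$$

Both arrays are in the batch order with probability at least $\alpha$. $\square$

Two vectors have the same *order type* if their coordinates satisfy the same strict inequalities and the same equalities.

**Lemma A.1.** *Let $X^0,X^1$ be random vectors in $(-1,0)^n$ that have the same order type with probability at least $1-4\varepsilon$, where $\varepsilon\in(0,1)$. For each measurable $\varphi:\mathbb R^n\to[0,1]$, there is a strictly increasing function $g$, applied coordinatewise, such that*

$$
\mathbb E\varphi(g(X^1))-\mathbb E\varphi(g(X^0))\le8\varepsilon.
$$

**Proof.** Divide $(-1,0)$ into $Q$ equal cells. Take $Q$ so large that, with probability at least $1-\varepsilon$, neither vector has two distinct values in one cell. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1/2]$. For $z\in\mathbb N^n$, put

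$$
\bar\varphi(z)=\mathbb E\varphi(z_1+\xi_{z_1},\dots,z_n+\xi_{z_n}).
$$

A vector of a given order type is determined by its set of entries. Colour this set by $\lfloor\bar\varphi(z)/\varepsilon\rfloor$. Apply the infinite Ramsey theorem in turn to each of the finitely many order types. This gives integers $i_1<\dots<i_Q$ such that $\bar\varphi$ varies by at most $\varepsilon$ over vectors of one order type with entries among these integers.

For $y$ in the $q$th cell, define

$$
g(y)=i_q+\xi_{i_q}+\varepsilon y/(2n).
$$

This random function is strictly increasing. Consider a vector whose distinct values lie in distinct cells. The last term of $g$ shifts at most $n$ independent uniform variables, each by at most $\varepsilon/(2n)$. Omitting it therefore changes the expectation of $\varphi$ by at most $\varepsilon$.

Outside an event of probability at most $5\varepsilon$, the conditional expectations of $\varphi(g(X^1))$ and $\varphi(g(X^0))$ given $(X^0,X^1)$ thus differ by at most $3\varepsilon$. The stated bound holds on average over $g$, and hence for some realization of $g$. $\square$

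**Proof of Theorem 2.1.** *Proof of (a).* Fix $\varepsilon\in(0,1)$. Take

$$
\mathcal A_i=\{0,d\},\qquad\mathcal B_i=\{0,\dots,d\},\qquad h=2(d+1)a_n,\qquad w=h^{1/\rho},
$$

and use the band $(0,w]$ with $\eta\le w$. Since $h^2nw=nh^{2+1/\rho}\to0$, condition (3.2) holds for large $n$. Let $X^0$ and $X^1$ be the two sequences (3.1). They are finitely dependent and satisfy C1 and C3.

To check C2, put $\kappa_0=0$ and $\kappa_1=1-e^{-h}$. We claim that, in model $j$,

$$
|e(v)-\kappa_jv|\le v^{1+\rho},\qquad0<v<1. \tag{A.6}
$$

For $j=0$, this follows from $e(v)\le\eta v^2/w$. For $j=1$ and $y=v/w\le1$,

$$
\kappa_1-\frac{e(v)}v=\frac1{y+e^h(1-y)}-e^{-h}.
$$

The right side is convex in $y$ and increases from $0$ to $\kappa_1$. Since $e(v)=0$ for $v\ge w$, we obtain for all $v$

$$
|\kappa_1-e(v)/v|\le h\min(v/w,1)\le h(v/w)^\rho=v^\rho.
$$

This proves (A.6).

For $s\le m+1$, the event defining $p_s$ involves at most $2m+1$ sites. By P1, the probability that two of them have nonzero states is $O(v^2)$. Counting the configurations with one such site gives

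$$
\begin{aligned}
x(v)&=(d+1)v-(d-1)e(v)+O(v^2),\\
p_s(x(v))&=v+e(v)\mathbb 1\{s\le d\}+O(v^2),\qquad2\le s\le m+1,
\end{aligned}
$$

with constants depending only on $m$. Also $p_1(x)=x$. Together with (A.6) and $x(v)\ge v$, this proves C2 with a constant $L_0(m)$. It also gives

$$
\theta=\frac1{d+1-(d-1)\kappa_j},\qquad\gamma(d)=\kappa_j\theta.
$$

Thus $\gamma(d)=0$ in model 0. In model 1, $\gamma(d)\ge h/\{2(d+1)\}=a_n$ as soon as $h\le1$.

The inactive sites carry the same values in both models, and these exceed all values at active sites. By P3, the levels of all sites in $\mathcal W$ have the same order type in both models with probability at least $1-4\varepsilon$. By (3.1), so do the two samples of size $n$.

Given any test, apply Lemma A.1. A strictly increasing transformation preserves continuity of the marginal distribution, the variables $U_t$, the ties and finite dependence. The sequences $g(X^0)$ and $g(X^1)$ therefore belong to the null and the alternative, respectively. The sum of the two error probabilities is at least $1-8\varepsilon$. As $\varepsilon$ is arbitrary, (a) follows.

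*Proof of (b).* For $s\le m+1$, the variable $C_s(\mathcal T(k/n))$ is a sum of $n-s+1$ indicators that are $2m$-dependent and have means at most $k/n$. Its variance is at most $(4m+1)k$. By C2, its mean differs from $k\Delta(s)$ by at most $Lk(k/n)^\rho+m$. The case $s=1$ covers $N(k/n)$. By (2.2), uniformly over $\mathcal P$,

$$
\mathbb E|\hat\Delta_n(s)-\Delta(s)|=O\big(k^{-1/2}+(k/n)^\rho\big)=O\big(n^{-\rho/(2\rho+1)}\big)=o(a_n).
$$

Markov's inequality gives (b). $\square$

**Proof of Theorem 2.2.** Let $k=\lceil n^{\rho/(\rho+1)}\rceil$, so that $ka_n\to\infty$. Put $G=C_d-C_{m+1}$. All constants below depend only on $m$, $\rho$ and $L$.

Up to an error of at most $m$, $G(\mathcal T(x))$ is the sum over $t\le n-m$ of the indicators of

$$
\big\{U_t>1-x\ge U^{\max}_{t+1,t+d-1},\ U^{\max}_{t+d,t+m}>1-x\big\}.
$$

These indicators are $2m$-dependent, so the variance of their sum is at most $4m+1$ times its mean. Each has mean $x\gamma(d)+O(x^{1+\rho})$. For $k/(2n)\le x\le4k/n$ we have $nx^{1+\rho}=O(1)$, and hence

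$$
\mathbb E\{G(\mathcal T(x))-nx\gamma(d)\}^2=O\{1+nx\gamma(d)\}.
$$

Under the null, call $x$ *bad* if $G(\mathcal T(x))>ka_n/8$. Under the alternative, call it bad if $G(\mathcal T(x))<3ka_n/8$. By Chebyshev's inequality,

$$
\mathbb P(x\text{ is bad})=O\{1/(ka_n)\},\qquad k/(2n)\le x\le4k/n. \tag{A.7}
$$

In case (i), reject when $G(\mathcal T(k/n))>ka_n/4$. The result follows from (A.7).

In the other two cases, draw $k'$ uniformly from $\{k,\dots,2k-1\}$, independently of the data. Reject when $G(\hat{\mathcal T}_{k'})>ka_n/4$. By C1, C3 and Chebyshev's inequality, with probability $1-O(1/k)$,

$$
N(\lceil k/2\rceil/n)\le|\hat{\mathcal T}_{k'}|<N(4k/n). \tag{A.8}
$$

In case (iii), $G(\mathcal T)=|\mathcal T|-C_{m+1}(\mathcal T)$ is non-decreasing in $\mathcal T$ by (2.1). On (A.8), an error is therefore possible only if $\lceil k/2\rceil/n$ or $4k/n$ is bad. Now apply (A.7).

In case (ii), let $N_i=N((i+1)/n)-N(i/n)$. Then $\mathbb EN_i=1$, and pairwise independence gives $\mathbb EN_i^2\le2m+2$. On (A.8), there is a unique $i$ with $\lceil k/2\rceil\le i<4k$ and

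$$
N(i/n)\le|\hat{\mathcal T}_{k'}|<N((i+1)/n).
$$

Given the data, each $i$ arises from at most $(m+1)N_i$ values of $k'$, since $k'-m\le|\hat{\mathcal T}_{k'}|\le k'$. By (2.1), $|G(\hat{\mathcal T}_{k'})-G(\mathcal T(i/n))|\le2N_i$. The error probability is thus at most

$$
O(1/k)+\frac{m+1}k\sum_{i=\lceil k/2\rceil}^{4k-1}\mathbb E\big[N_i\,\mathbb 1\{i/n\text{ is bad or }N_i\ge ka_n/16\}\big].
$$

By the Cauchy–Schwarz inequality, (A.7) and Markov's inequality, this is $O\{(ka_n)^{-1/2}\}$. $\square$

**Proof of Theorem 2.3.** It suffices to obtain the probability bound $1-7\varepsilon$, since $\varepsilon$ is arbitrary.

*Step 1: the sequence.* Let $q$ be a large integer, fixed at the end, and let $m=2q+1$. Start from the sets

$$
\mathcal A_i=\{0,2,4,\dots,2q\},\qquad\mathcal B_i=\{0,1,\dots,2q\}.
$$

Add the point $2q+1$ to both if $Z_i=1$, where the $Z_i$ are fair Bernoulli variables, independent of each other and of the levels. Put $\xi=2q+1+Z_1$ and $\theta=1/\mathbb E\xi=1/(2q+3/2)$.

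For each $n$, write

$$
\bar k=\theta k,\qquad w=\bar k/n,\qquad h=\beta_1/\sqrt{\bar k}.
$$

Since $w\to0$, the given set of sample sizes contains an infinite subsequence for which $n\ge m$ and the bands $(w/2,3w/2]$ are disjoint subsets of $(0,1)$. Condition (3.2) holds in each band. Use model $j=0$ in each of them, with $\eta\le w$, and define $X_t$ by (3.1). Within a band, $e(v)\le4w^2/27\le v^2$. Thus $e(v)\le v^2$ everywhere.

*Step 2: the hypotheses.* Conditions C1 and C3 hold by construction. By C1, $\phi_n(l)=0$ for $l>m$, so H1 holds for suitable slowly growing $l_n$ and $r_n$. The count used in the proof of Theorem 2.1(a) gives

$$
x(v)=v/\theta+O(v^2),\qquad p_s(x(v))=v+O(v^2)\quad\text{for each }s\ge2.
$$

Hence C2 and H3 hold with $\rho=1$, the extremal index is $\theta$, and $d_L=2$.

Each event in H2 requires exceedances at times 1 and $t$. Apply C1 at the lower of the two thresholds. It shows that the terms with $t>m+1$ contribute $O(r_nk/n)=o(1)$.

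Each remaining term involves a bounded number of sites. Discard the event that two of these have nonzero states at the lower threshold, or that one has state 1 at either threshold. By P1, this event has probability $O(k^2/n^2)$.

What remains is a single site $i$, whose whole interval $i+\mathcal B_i$ exceeds either both thresholds or only the lower one. For each $i$, the respective probabilities are $\theta\min(x,y)k/n$ and $\theta|x-y|k/n$, up to $O(k^2/n^2)$, whatever the value of $Z_i$. All limits in H2 therefore exist. As the exceedances form one interval, for $d\ge2$ we have

$$
\Gamma_{d,1}\equiv0,\qquad\Gamma_{1,d}(1,1)=\theta\,\mathbb E(\xi-1),\qquad\Gamma_{1,1}(1,1)=\tfrac12\theta\,\mathbb E\{\xi(\xi-1)\}.
$$

Formula (2.3) gives $\sigma^2=\theta^3\operatorname{Var}(\xi)=\theta^3/4>0$.

*Step 3: counts at the random threshold.* From now on, $n\to\infty$ along the subsequence, with $q$ fixed. Put $\hat v=-X_{n-k,n}$. By C1 and Chebyshev's inequality, the numbers of exceedances at the levels $w/2$ and $3w/2$ are $k/2+o_{\mathbb P}(k)$ and $3k/2+o_{\mathbb P}(k)$. Thus $\hat v$ lies in the band with probability tending to one.

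Call a site $i\in\mathcal W$ *started* if $A_i<\hat v$, and *open* if $A_i<\hat v\le B_i$. Let $N_A$ and $H$ be the numbers of started and open sites. Let $Z^*$ be the sum of $Z_i-1/2$ over the started sites.

Consider the pairs of sites in $\mathcal W$ that lie within distance $m+d_U+1$ and both have $V_i\le3w/2$. Their expected number is $O(k^2/n)=o(\sqrt k)$. Apart from the sites in such pairs and $O(1)$ sites near the ends of $\mathcal W$, the started sites produce well separated clusters. Each open site has $q$ holes, all of length one. Therefore

$$
\begin{aligned}
k&=N_A/\theta-qH+Z^*+o_{\mathbb P}(\sqrt k),\\
k\hat\delta_n(2)&=qH+o_{\mathbb P}(\sqrt k),\\
\min_{s\le d_U+1}k\hat\Delta_n(s)&\ge N_A-o_{\mathbb P}(\sqrt k).
\end{aligned} \tag{A.9}
$$

The started sites form an initial segment of $\mathcal W$ when it is sorted by $A_i$, and this ordering is independent of the $Z_i$. Moreover, $N_A\le2\bar k$ with probability tending to one. Kolmogorov's maximal inequality gives

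$$
\mathbb P\big(|Z^*|>\sqrt{\bar k/\varepsilon}\big)\le\varepsilon+o(1). \tag{A.10}
$$

*Step 4: many sites are open.* Let $y=\varepsilon\beta_1/16$, which does not depend on $q$. Take $q$ so large that $\theta/\sqrt\varepsilon\le y/4$. Define

$$
N^*(u)=\#\{i\in\mathcal W:V_i\le w/2\}+\#\{i\in\mathcal W:i\text{ is active},\ W_i\le u\},
$$

where activity refers to the current band. This process is independent of $\Theta$. It has the law of the number of points below $w/2+w\Psi(u)$ in a sample of $n+m$ independent uniform variables.

Suppose that the event in P3 occurs and that $\hat v$ lies in the band. The symbols of active sites below $\hat v$ then form an initial segment of the batch order. If this segment is empty or ends among the $A_i$ of a batch, then $N_A-H=N^*(z)$ for some grid point $z$. If it ends among the $B_i$, then $N_A=N^*(z)$ for some grid point $z$. Since $\theta q<1/2$, the first line of (A.9) gives in either case

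$$
|N^*(z)-\bar k|\le\tfrac32H+\theta|Z^*|+o_{\mathbb P}(\sqrt k).
$$

Suppose further that $H\le y\sqrt{\bar k}$ and $|Z^*|\le\sqrt{\bar k/\varepsilon}$. Outside an event of vanishing probability, the grid must then meet the interval

$$
I_n=\{u:|N^*(u)-\bar k|\le2y\sqrt{\bar k}\}.
$$

The uniform order statistics of ranks $\bar k\pm2y\sqrt{\bar k}+O(1)$ both equal $w\{1+o_{\mathbb P}(1)\}$. Their difference is $(4y\sqrt{\bar k}/n)\{1+o_{\mathbb P}(1)\}$. At $u=0$, the map $u\mapsto w/2+w\Psi(u)$ has value $w$ and derivative $w/4$. Hence $I_n$ has length $\{16y+o_{\mathbb P}(1)\}/\sqrt{\bar k}$.

The grid is independent of $I_n$ and has spacing $\beta_1/\sqrt{\bar k}$. It meets $I_n$ with probability at most $16y/\beta_1+o(1)=\varepsilon+o(1)$. Combining this with P3 and (A.10), we find

$$
\mathbb P\big(H>y\sqrt{\bar k},\ |Z^*|\le\sqrt{\bar k/\varepsilon}\big)\ge1-6\varepsilon-o(1).
$$

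On this event, (A.9) and $\sigma=\theta^{3/2}/2$ give

$$
\begin{aligned}
\sqrt k\,\hat\delta_n(2)&\ge qy\sqrt\theta-o_{\mathbb P}(1),\\
\min_{s\le d_U+1}\sqrt k\big(\hat\Delta_n(s)-\theta\big)&\ge2\sigma\big(qy-\varepsilon^{-1/2}\big)-o_{\mathbb P}(1).
\end{aligned}
$$

Since $q\sqrt\theta\to\infty$ as $q\to\infty$, we can fix $q$ so that both $qy\sqrt\theta$ and $2(qy-\varepsilon^{-1/2})$ exceed $M$. $\square$

**Proof of Proposition 2.1.** Fix $s$, and let $\chi_t$ be the indicator of $E_t^s(1)$. The covariance of $\chi_1$ and $\chi_{1+t}$ has the following upper bounds:

- $\mathbb P(U_1>1-k/n,\ U_{1+t}>1-k/n)$ for $t<r_n$;
- $k/n$ for $r_n\le t<r_n+s$;
- $(k/n)\phi_n(t-s+1)$ for $r_n+s\le t\le n-s$.

By H1 and H2, summing these bounds gives $\operatorname{Var}C_s(\mathcal T(k/n))=O(k)$. By H3, the mean is $k\Delta(s)+o(\sqrt k)$. Applying these facts also with $s=1$, we conclude from (2.2) that $\hat\Delta_n(s)-\Delta(s)=O_{\mathbb P}(k^{-1/2})$.

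It follows that $\hat\delta_n(s)=O_{\mathbb P}(k^{-1/2})=o_{\mathbb P}(c_n)$ for $d_L\le s\le d_U$. If $d_L\ge2$, then $\hat\delta_n(d_L-1)$ converges in probability to $\Delta(d_L-1)-\theta>0$, while $c_n\to0$. This proves consistency.

For the converse, choose $M$ such that $\sqrt k\,c_n\le M$ for infinitely many $n$. Apply Theorem 2.3 to this set of sample sizes, with $\varepsilon=1/2$. The resulting law has $d_L=2$, and $\mathbb P(\hat d(c_n)\ge3)\ge1/2$ for infinitely many $n$. $\square$
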